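# Digit Transposition: Approximation Rates of Multi-Layer Transformers Beyond the InfoFlow Cost Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A single attention layer with too few heads needs $\varepsilon^{-\Omega(T)}$ parameters to approximate simple retrieval targets on $T$ tokens. Recent work proposes that the exponent remains polynomial in $T$ at every fixed depth, both when the target has more features than the network has heads and when it compares triples of tokens. We disprove both proposals. Our Transformers have one head per layer and weights bounded by one, and their depth and embedding dimension do not depend on $T$. In the uniform norm, they approximate piecewise polynomial targets defined by rational linear comparisons with an exponent **independent of $T$**. For polynomially many comparisons of bounded degree the exponent is $O(T^\delta)$, for any fixed $\delta>0$. For arbitrary smooth targets it is $O(\log T)$. All three rates come from one mechanism: a constant number of attention layers can transpose the matrix of digits held by the tokens, so that every token sends a separate short message to every other token.

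## 1 Introduction

A central question in the approximation theory of Transformers is how the cost of accuracy $\varepsilon$ depends on the sequence length $T$. Write this cost as $\varepsilon^{-k}$, with $T$ fixed and $\varepsilon\to0$. For one layer with fewer than $D$ heads, retrieving $D$ features forces $k=\Omega(T)$ [1]. A second layer removes this growth for a particular pairwise target [2].

For general depth, these two papers make two proposals.

- **Head count conjecture** [1, Conjecture 1]. With $L$ layers of $h$ heads and $Lh<D$, retrieving $D$ features requires $k=\Omega(T^{b_L})$ for some $b_L>0$, at fixed embedding dimension.
- **Higher-order prediction** [2, Proposition 2]. The InfoFlow framework predicts $k=\Omega(T^{2/3}/(LE))$, at every depth $L$ and embedding dimension $E$, for the triangle-center target $\min_{a,b,c}\|x(a)+x(b)+x(c)\|_2^2$.

Both rest on the view that a token can afford to know only a few other tokens. However, a token can also hold a $1/T$ fraction of the digits of *all* tokens, and different tokens can hold different fractions. We show that attention can reach this second arrangement in constant depth and compute with it.

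Our contributions are the following. **I**: We prove uniform rates for three broad target classes, with depth, head count and embedding dimension independent of $T$ (Theorem 1). **II**: We establish the transposition mechanism (Theorem 2) and a general method for turning communication protocols into approximation rates (Theorem 3). **III**: We deduce that both proposals are false (Corollaries 1 and 2).

## 2 Related Work

Universality of Transformers was proved in [3], and single-layer rates in [4]. Rates for Hölder and Sobolev classes appear in [5–7]. For Lipschitz targets, which include retrieval targets, their exponents are proportional to $T$. The transfer principle of [7] allows a model width independent of $T$, but it uses at least $T$ head evaluations in total. The closest works are [1, 2], whose model and weight constraints we adopt.

A second line of work lets the width grow with $T$. It contains the one-layer hardness of triple detection [8], lower bounds for deep decoders [9], and simulations of parallel computation [10, 11]. In those simulations, the width or head count grows with the number of messages a token sends. Here each token sends $T$ different messages at constant width.

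We use several classical ideas. Packing many short fields into one word is standard in word-RAM algorithms, including those for 3SUM [12, 13]. Our protocols are a faulty version of the congested clique [14]. Staggered rounding thresholds go back to Kolmogorov [15], and the erasure locator in Lemma 2 comes from algebraic decoding [16]. We also use Chinese remaindering with errors [17], graded random sampling [18], superimposed codes [19], and Brent's splitting of a number into blocks of doubling length [20]. Lemma 1 uses finite differences of the activation [21] and a dominant score that removes the softmax denominator, as in [22].

## 3 Preliminaries and Mathematical Formulations

The input consists of $T\ge2$ tokens $x(t)\in[0,1]^d$. We identify it with $x\in[0,1]^n$, where $n=dT$. Other cubes, such as $[-1,1]^d$, reduce to this one by rescaling.

We use the architecture of [2] with one head. A token is encoded as $(\mathrm{Emb}(x(t)),p(t))$, with $\mathrm{Emb}$ linear and $p$ a positional encoding. Layer $l$ computes

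$$x_{l+1}(t)=F_l\Big(x_l(t)+W_{O,l}\sum_{s=1}^T\operatorname{softmax}_s\big(\beta\langle W_{Q,l}x_l(t),W_{K,l}x_l(s)\rangle\big)W_{V,l}x_l(s)\Big),$$

where $F_l$ is a tanh network with one hidden layer. A classification token is updated in the same way but is never attended to. Its final state is the output.

As in the lower bounds of [1, 2], encoded tokens have norm at most one, weights lie in $[-1,1]$, and the scaling factor $\beta>0$ is unrestricted. We also keep all biases in $[-1,1]$. Let $\mathcal P_{L,E}(F,\varepsilon)$ be the least parameter count of such a network with at most $L$ layers, embedding dimension at most $E$, and uniform error at most $\varepsilon$ on $F$.

**Definition 1.** A *comparison target* of degree $m$ with $H$ features is a function $F=\Psi(f_1,\dots,f_H)$. The features $f_i$ are polynomials in $x$ of degree at most $m$. The function $\Psi:\mathbb R^H\to\mathbb R$ is continuous, and on each cone $\{y_{\pi(1)}\le\dots\le y_{\pi(H)}\}$ it equals a polynomial $\Psi_\pi$ of degree at most $m$.

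This covers nested maxima and minima of features, their order statistics, and polynomials in these quantities.

## 4 Structural Mechanisms of Fixed-Depth Approximation

### 4.1 Approximation Rates

**Theorem 1.** *In each of the following cases, $\mathcal P_{L,E}(F,\varepsilon)\le C_F\,\varepsilon^{-k}$ for all $0<\varepsilon<1/2$.*

1. *$F$ is a comparison target of degree $m$ whose features, of any number, are affine with rational coefficients. Then*
$$L=O(d^2),\qquad E=O(d),\qquad k=O(m^2).$$
2. *$F$ is any comparison target of degree $m$ with $H$ features, and $\delta>0$. Then*
$$L=O_\delta(d^2),\qquad E=O_\delta(d),\qquad k=O_{\delta,m}(H^\delta).$$
3. *$F\in C^s([0,1]^{dT})$ for an integer $s\ge1$. Then*
$$L=O(d^2),\qquad E=O(d),\qquad k=O(dT/s+\log 2s).$$
*In particular, $k=O(\log(dT))$ for every $F\in C^\infty$.*

*The constants in $O(\cdot)$ depend only on the displayed subscripts. The factor $C_F$ may depend on everything except $\varepsilon$.*

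The proof is in Appendix B.

### 4.2 A Fourth Mechanism: Digit Transposition

InfoFlow is built on three modes of propagation: max-position retrieval, global aggregation, and specific position aggregation. Theorem 1 relies on a fourth.

**Theorem 2 (Informal).** *Suppose each token holds one row of a square matrix of digits, packed into a number. A constant number of layers can give each token one column. The parameter cost is polynomial in the number of possible rows.*

The formal statement and proof are in Appendix A.2. The algebra behind it is short. For digits $\gamma_{ti}$, put $P(\xi,\zeta)=\sum_{t,i}\gamma_{ti}\xi^t\zeta^i$ and choose a large base $z$.

1. Since $(sz)^t=e^{t\log(sz)}$, attention computes $P(sz,z)$ at position $s$ from the packed rows.
2. A feed-forward block reads the base-$z$ digits of this number in base $z/s$. The result is $P(z,z/s)$.
3. A second attention step interpolates in $s$ and gives position $r$ the column $\sum_tz^t\gamma_{tr}$.

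The main difficulty is the uniform norm. A continuous network cannot round every input to digits, and one fractional digit would corrupt step 2 at every position. We therefore let each position round with its own threshold. Only a minority of positions then fail, and the interpolation is arranged to ignore them.

## 5 Protocols: A Framework for Multi-Layer Upper Bounds

**Definition 2.** A *protocol* has $n'$ sources, $N$ nodes, $R$ rounds, and symbols of $\lambda$ bits. Source $j$ holds a real number $y_j\in[0,M]$, where $M$ is an integer. In each round, every source and every node sends one symbol to every node. Each symbol is given by a prescribed function, which may depend on the round, the sender and the receiver.

- For source $j$, its argument is an integer $a\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$. An adversary chooses $a$ separately for each round and receiver.
- For a node, its argument is the list of symbols that the node received in the preceding round.

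After the last round, each node outputs a real function of the symbols just received. The adversary may also make up to $N/100$ nodes *faulty*. Their symbols and outputs are arbitrary.

**Theorem 3 (Informal).** *If most nodes of a constant-round protocol always output an $\varepsilon$-accurate value, then a Transformer of fixed depth and embedding dimension achieves error $O(\varepsilon)$ at cost $(M2^{\lambda N}/\varepsilon)^{O(1)}$.*

The formal statement and proof are in Appendix A.3. The cost is governed by the number of *bits* $\lambda N$ that a node receives. InfoFlow instead charges full precision for every *position* on which a state depends. These two charges can differ by a factor of order $T$ in the exponent.

## 6 The Predictions Revisited

### 6.1 Head Count and Intrinsic Dimension

**Corollary 1.** *There are absolute constants $L_0,E_0,k_0$ such that, for all $D\ge1$ and $T\ge2$, the scalar-token target*
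$$F(x)=\sum_{i=1}^D\min_{t}\Big(x(t)-\frac{i}{D+1}\Big)^2$$
*satisfies $\mathcal P_{L_0,E_0}(F,\varepsilon)\le C_F\varepsilon^{-k_0}$. Hence Conjecture 1 of [1] is false.*

*Proof.* Apply Theorem 1(1) with $m=2$ and the features $\pm(x(t)-i/(D+1))$. The target is a generalized $D$-retrieval task that satisfies the assumptions of [1]: its component functions have unique, distinct minimizers and positive second derivatives, and its outer function is a sum. Take $D>L_0$ and let $T$ grow. ∎

Theorem 1(1) likewise gives an absolute exponent for retrieving the $j$-th largest token, for every $j$. So the obstruction proved in [2, Theorem 2] for one attention step disappears at constant depth.

### 6.2 Higher-Order Retrieval

**Corollary 2.** *Let $F$ be the triangle-center target with tokens in $[-1,1]^d$. For $d=1$, it is approximated with absolute constants $L,E,k$. For every $d$ and $\delta>0$, it is approximated with $k=O_\delta(T^\delta)$ and with $L,E$ independent of $T$. Hence the predicted exponent $\Omega(T^{2/3}/(LE))$ fails in every token dimension.*

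*Proof.* For $d=1$, apply Theorem 1(1) to the features $\pm(x(a)+x(b)+x(c))$. For general $d$, apply Theorem 1(2), with $\delta/3$, to the $T^3$ squared norms. ∎

## 7 Discussion and Outlook

Beyond a constant depth, neither the intrinsic dimension nor the order of comparison forces the exponent to grow with $T$. A cost law that is valid at all depths must account for states that hold partial information about many positions. Two questions remain open: the least depth at which these rates hold, and whether $H^\delta$ in Theorem 1(2) can be replaced by a constant.

**Limitation.** Like the lower bounds in [1, 2], our rates concern $\varepsilon\to0$ at fixed $T$. The factors $C_F$ are very large, and the other constants are not optimized. The construction uses positional encodings, exact arithmetic and a very large $\beta$. It says nothing about training, and it does not conflict with the two-layer experiments of [2] or with lower bounds at accuracy $1/\mathrm{poly}(T)$.

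## Appendix A. Formal Statements and Proofs of Theorems 2 and 3

### A.1 Programs and their realization

Let each token host $\kappa\ge d$ *nodes*. A *register* assigns a real number to each of the $\kappa T$ nodes. We number the nodes as convenient and pad shorter vectors with zeros.

A *basic instruction* creates a constant register, adds or multiplies two registers entrywise, or forms an *exponential sum*
$$y_r=\sum_t e^{\langle q_r,k_t\rangle}v_t,$$
where $q$ and $k$ are tuples of at most four registers. A map is *$\ell$-free* if it is a locally uniform limit of maps computed by $\ell$ basic instructions. It is *free* if $\ell$ is an absolute constant. A composition of boundedly many free maps is free.

Put $G(y)=\exp(-e^{-y})$. This function is increasing and $1$-Lipschitz, and
$$G(-y)\le e^{-y},\qquad 1-G(y)\le e^{-y}\qquad(y\ge0).\tag{1}$$
The following maps are free:

- the entrywise exponential, which is an exponential sum with one nonzero term;
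- sums with kernel $e^{-K(a_r-i_t)^2}$, by expanding the square;
- any fixed copying of entries between nodes, by letting $K\to\infty$ in that kernel;
- *gated sums*, in which a kernel with at most three coordinates is multiplied by $G(a_t-a'_r)=\exp(-e^{a'_r}e^{-a_t})$.

A *table* is a map $y_r=\varphi_r(u_r)$. A *program* is a sequence of steps, each a table or a free map applied to earlier registers. Its *length* counts $1$ for a table and $\ell$ for an $\ell$-free map. It has *size* at most $W\ge2$ if, on its input domain:

- every register has entries in $[-W,W]$;
- every table function is a $W$-Lipschitz map $\mathbb R\to[-W,W]$;
- every free step is $W$-Lipschitz, in the sup norm, on the unit ball around each argument it receives.

No bound is imposed on quantities internal to a free step. In particular, a gated or Gaussian sum is used as a single step.

**Lemma 1.** *Suppose a program of length $\ell$ and size $W$ maps $x\in[0,1]^n$ to the register with all entries $g(x)$. Then $\mathcal P_{L,E}(g,\varepsilon)\le C_{T,\kappa,\ell}(W/\varepsilon)^{O(\ell)}$, with $L=O(\kappa^2\ell)$ and $E=O(\kappa\ell)$.*

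*Proof.* Put $p=\frac12+\frac{g}{4W}$. Append a table that writes $\log\frac{(T-1)p}{1-p}$ at token $1$ and $0$ at all other tokens. We first compute a small multiple of this *score register*, and then read out $g$.

*Polynomial tables.* Shift the arguments of different nodes into disjoint intervals. A table then becomes one $O(W)$-Lipschitz function on an interval of length $O(\kappa TW)$, up to factors depending on $T$. By Jackson's theorem, it is within $\eta$ of a polynomial of degree $O_{T,\kappa}(W^2/\eta)$. Also replace each free step by basic instructions accurate to $\eta$ on the relevant compact set. By the Lipschitz bounds, $\eta=c_{T,\kappa,\ell}\,\varepsilon W^{-O(\ell)}$ makes the final error at most $\varepsilon/(20W)$.

*An ideal network.* Temporarily allow feed-forward blocks whose coordinates are sums of at most two univariate polynomials of linear forms. A token stores its position and its register entries. Constants are polynomials of degree less than $T$ in the position. Products use $4uv=(u+v)^2-(u-v)^2$.

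An exponential sum splits into $\kappa^2$ sums with one query and one key per token. For each of these, set the key and value of token $1$ to zero, and use one more coordinate to give that token the score $S$. Attention with $\beta=1$ and $0/1$ matrices writes
$$\frac{\sum_{t\ne1}e^{\langle q_r,k_t\rangle}v_t}{e^S+\sum_{t\ne1}e^{\langle q_r,k_t\rangle}}$$
into an empty coordinate. After multiplication by $e^S$, this converges locally uniformly to the numerator as $S\to\infty$. The term $t=1$ is obtained in the same way, with token $2$ dominant and all values except $v_1$ set to zero. The ideal network has the stated depth and dimension.

*Bounded tanh weights.* Choose $b_0\in(0,1)$ at which no derivative of tanh vanishes. As $h\to0$,
$$h^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\tanh(b_0+jhu)\longrightarrow\tanh^{(k)}(b_0)\,u^k$$
locally uniformly. Thus $D+1$ neurons with arbitrarily small inner weights approximate any polynomial of degree $D$ arbitrarily well.

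By continuity, fix $S$ and an accuracy for each block so that the total score error is at most $\varepsilon/(10W)$. Store the state entering layer $l$ multiplied by a scale $\sigma_l\in(0,1]$. Take $\sigma_1$ small enough that the encoded tokens have norm at most $1/2$. Given $\sigma_l$, choose $h$ so small that the block is accurate and its inner weights, divided by $\sigma_l$, lie in $[-1,1]$. Then choose $\sigma_{l+1}$ so small that the scaled outer weights lie in $[-1,1]$. Finally, take $\beta=\max_l\sigma_l^{-2}$ and multiply $W_{Q,l}$ by $1/(\beta\sigma_l^2)\le1$. This restores the scale of every attention score.

*Read-out.* Keep one unscaled flag coordinate, initially $1/2$ at token $1$ and $0$ elsewhere, and pass it through one tanh neuron per block. At the last layer it equals a constant $c=c(L)>0$ at token $1$ and $0$ elsewhere.

The classification token uses a constant query, supplied by a bias. It takes the score register as key and the flag as value, and receives $u=cp'$ with $|p'-p|\le\varepsilon/(8W)$. Hence $4Wu/c-2W$ is within $\varepsilon/2$ of $g$. This affine map is approximated within $\varepsilon/2$ by $(W/(c\varepsilon))^{O(1)}$ neurons with bounded weights. Indeed, $|j\tanh(au/j)-au|\le|au|^3/j^2$, and constants are sums of neurons with zero input weight. ∎

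### A.2 Formal statement and proof of Theorem 2

Fix integers $N,b\ge2$ and $U\ge1$, with $\kappa T\ge4N$. Put
$$J=4N,\quad z=NJ^Nb,\quad V=U+z^N,\quad \theta_s=\frac{s}{J+1},\quad\omega=\frac1{10(J+1)}.$$
The indices $t,i,r$ range over $\{0,\dots,N-1\}$, and $s$ ranges over $\{1,\dots,J\}$. In this subsection, bounds may hide factors depending on $N$, but all exponents $O(1)$ are absolute.

A *lattice path* is a map $\gamma:\mathbb R\to[0,b-1]^N$ that is integral at integers, affine between consecutive integers, and constant on each side of $[0,U]$. Each edge between consecutive integers has a *direction*, which is the only coordinate allowed to change along it.

Fix lattice paths $\gamma_t$, and let $u_t\in[-1,U+1]$. Choose an edge containing $u_t$ and call its direction $i_t$. Put $\alpha_t=\operatorname{dist}(u_t,2\mathbb Z)$. Let $\gamma_t^s$ be the value of $\gamma_t$ at the odd endpoint of this edge if $\alpha_t>\theta_s$, and at the even endpoint otherwise.

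**Theorem 2 (Formal).** *For $K\ge K_0(N)$, there is a program of length $O(1)$ and size $(KV)^{O(1)}$ that computes the following from $u$, with error $V^{O(1)}/K$.*

*(a) At each node $r$, it computes $C_r(u)=\sum_tz^t\gamma_t(u_t)_r$.*

*(b) Suppose it is also given addresses $a_s\in[0,N-1]$. Then it computes $\sum_tz^t(\gamma_t^s)_{a_s}$ at every node $s$ for which $a_s$ is an integer and $|\alpha_t-\theta_s|>\omega$ for all $t$ with $i_t=a_s$.*

**Proof sketch.** Node $s$ rounds all paths with threshold $\theta_s$, changes base, and then undoes the rounding. At most $N$ nodes have a threshold too close to some $\alpha_t$. The next lemma lets us interpolate without them.

**Lemma 2.** *There is a free polynomial map $\mu\mapsto\tau(\mu)$ on $\mathbb R^J$, depending only on $N$, such that*
$$\sum_s\tau_s(\mu)s^k=\mathbf 1[k=0]\qquad(|k|<N).\tag{2}$$
*Moreover, if $\mu$ has at most $N$ nonzero entries and $\mu_s=1$, then $\tau_s(\mu)=0$.*

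*Proof.* Vandermonde invertibility gives constants $\tau_s^0$ with $\sum_s\tau_s^0s^k=\mathbf 1[k=0]$ for $-N\le k<3N$. Let $\Pi(c)=\prod_s(1-\mu_sc/s)$. Let $\Lambda$ be its Taylor polynomial of degree $N$ at zero, and let $\Gamma$ be the Taylor polynomial of $1/\Pi$ of degree $N-1$. Define
$$\tau_s(\mu)=\tau_s^0\Lambda(s)\Gamma(s).$$
The polynomial $\Lambda\Gamma-1$ contains only the powers $c^N,\dots,c^{2N-1}$, which proves (2). If $\mu$ has at most $N$ nonzero entries, then $\Lambda=\Pi$, which proves the last claim.

It remains to prove freeness. Let $\Phi(c)=\sum_k\Phi_kc^k$ be entire in $c$ and jointly continuous in $(c,\mu)$. For $0\le k\le N$,
$$\eta^{-k}\sum_s\tau_s^0s^{-k}\Phi(\eta s)=\Phi_k+O(\eta)$$
as $\eta\to0$, locally uniformly in $\mu$. The sum on the left is an exponential sum with query $-k$ and key $\log s$. Evaluating a polynomial at fixed positive points is also an exponential sum.

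Apply this first to $\Phi(c)=\sum_se^{c\mu_s/s}$, whose values form an exponential sum. This gives the power sums $p_k=\sum_s(\mu_s/s)^k$ for $k\le N$. Apply it next to $\exp(\mp\sum_{k=1}^Np_kc^k/k)$. These functions agree with $\Pi^{\pm1}$ modulo $c^{N+1}$, so we obtain the coefficients of $\Lambda$ and $\Gamma$. Two evaluations and two products finish the computation. ∎

*Proof of Theorem 2.* Let $\Delta_t$ be the change in coordinate $i_t$ from the even endpoint to the odd endpoint. Put $\chi_{st}=\mathbf 1[\alpha_t>\theta_s]$. Then
$$\gamma_t^s-\gamma_t(u_t)=(\chi_{st}-\alpha_t)\Delta_t\,\mathbf e_{i_t}.\tag{3}$$
Let $P(\xi,\zeta)=\sum_{t,i}\gamma_t(u_t)_i\xi^t\zeta^i$, and define $P_s$ in the same way from the vectors $\gamma_t^s$. By (3),
$$P_s(\xi,\zeta)-P(\xi,\zeta)=\sum_t(\chi_{st}-\alpha_t)\Delta_t\,\xi^t\zeta^{i_t}.\tag{4}$$
Call $s$ *exposed* if $|\alpha_t-\theta_s|\le\omega$ for some $t$.

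*Computing the correction.* A table computes $\alpha_t$. Further tables compute $\Delta_t$ and $i_t$, except within $1/K$ of an integer, where we interpolate linearly. In (4), replace $\chi_{st}$ by $G(K(\alpha_t-\theta_s))$. For $(\xi,\zeta)=(sz,z)$ or $(z,z/s)$, the result is a gated sum minus an exponential sum, with query $(\log\xi,\log\zeta)$ and key $(t,i_t)$. These kernels are bounded by $V^{O(1)}$.

If $u_t$ is within $1/K$ of an integer, then both $\chi_{st}-\alpha_t$ and its replacement are $O(1/K)$. For every other $t$ the tables are exact, and (1) bounds the gate error by $e^{-K\omega}$ when $|\alpha_t-\theta_s|>\omega$. Hence (4) is computed with error $V^{O(1)}/K$ at every unexposed node.

*Changing base.* A table computes $\sum_i\gamma_t(u_t)_iz^i$ at node $t$. An exponential sum then gives $P(sz,z)$ at node $s$. Adding the correction gives, at unexposed nodes and up to the stated error,
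$$P_s(sz,z)=\sum_jz^je_{sj},\qquad e_{sj}=\sum_{t+i=j}s^t(\gamma_t^s)_i.$$
Each $e_{sj}$ is an integer in $[0,z)$, so these are the base-$z$ digits. Apply the piecewise linear table that sends each integer $\sum_je_jz^j<z^{2N}$, written in base $z$, to $\sum_je_j(z/s)^j$. It is $V^2$-Lipschitz and maps $P_s(sz,z)$ to $P_s(z,z/s)$. Now subtract the correction (4) at $(z,z/s)$. Every unexposed node obtains, with error $V^{O(1)}/K$,
$$P(z,z/s)=\sum_iC_i(u)z^is^{-i}.\tag{5}$$

*Removing exposed nodes.* Compute
$$m_s=\sum_t\big[G(K(\alpha_t-\theta_s+2\omega))-G(K(\alpha_t-\theta_s-2\omega))\big],$$
and let $\mu_s$ be $3m_s-1$ clipped to $[0,1]$. All terms are nonnegative. For $K\ge K_0(N)$, a term is at least $2/3$ if $|\alpha_t-\theta_s|\le\omega$, and at most $1/(3N)$ if $|\alpha_t-\theta_s|\ge3\omega$. Thus $\mu_s=1$ at exposed nodes. The thresholds are $10\omega$ apart, so at most $N$ entries of $\mu$ are nonzero. By Lemma 2 and (5),
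$$C_r(u)=z^{-r}\sum_ss^r\tau_s(\mu)P(z,z/s),$$
and exposed nodes have weight zero. One more exponential sum proves (a).

For (b), identity (3) writes the required value as
$$\sum_r\mathbf 1[r=a_s]\,C_r(u)+\sum_t\mathbf 1[i_t=a_s](\chi_{st}-\alpha_t)\Delta_tz^t.$$
Replace each indicator $\mathbf 1[i=a_s]$ by $e^{-K(i-a_s)^2}$, and treat $\chi_{st},\Delta_t,i_t$ as before. The same error estimate applies, because the gate needs to be accurate only when $i_t=a_s$. Every register and every Lipschitz constant above is $(KV)^{O(1)}$. ∎

### A.3 Formal statement and proof of Theorem 3

**Theorem 3 (Formal).** *Consider a protocol with $N\ge100R^2n'$ and outputs in $[-B,B]$. Let $\kappa T\ge8N$ and $0<\varepsilon<1$. There is a program of length $O(R)$ and size $C_{N,R,B}(M2^{\lambda N}/\varepsilon)^{O(R)}$ with the following property. Let $y\in[0,M]^{n'}$ and $v\in\mathbb R$. If in every execution on $y$ at least $3N/4$ nodes output a number within $\varepsilon$ of $v$, then the program's output on $y$ is within $8\varepsilon$ of $v$.*

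*Proof.* We use Theorem 2(a) with $N_1=N+n'$ senders and $b=2^\lambda$. Each sender holds a real number. A source holds $y_j$. A node holds the word $C_r$ that it last received, initially $0$.

*One round.* For an integer $a$ in the sender's range, let $\mathbf v(a)$ be its vector of outgoing symbols, padded with zeros. A node reads the base-$z$ digits of $a$ as its incoming symbols, and we set $\mathbf v(a)=0$ if these are not valid symbols. Join $\mathbf v(a)$ to $\mathbf v(a+1)$ by $N_1$ edges that change one coordinate at a time. This defines a lattice path, which we evaluate at $N_1$ times the sender's number. Here $V\le C_NM2^{2\lambda N}$.

First iterate the exact map $u\mapsto C(u)$. A sender holding an integer sends exactly its prescribed symbols. A sender holding a non-integer $y$ lies on some edge. Call the receiver in the direction of that edge *spoiled*. Every other receiver gets its entry of $\mathbf v(\lfloor y\rfloor)$ or of $\mathbf v(\lceil y\rceil)$.

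An unspoiled node therefore receives an integer whose digits are valid symbols, and it spoils nobody in the next round. So at most $jn'$ nodes are spoiled in round $j$, and at most $R^2n'\le N/100$ nodes are ever spoiled. Declaring these nodes faulty turns the iteration into a legal execution.

A final table interpolates each node's output function. This table and the exact round maps are $V^{O(1)}$-Lipschitz, up to factors depending on $N$ and $B$. Taking $K=C_{N,R,B}V^{O(R)}/\varepsilon$ in Theorem 2 thus yields outputs $o_r$ of which at least $3N/4$ lie within $2\varepsilon$ of $v$.

*Combining the outputs.* With $K'=10/\varepsilon$, compute
$$c_r=\sum_t\big[G(K'(o_t-o_r+5\varepsilon))-G(K'(o_t-o_r-5\varepsilon))\big].$$
By (1), $c_r\ge0.7N$ if $|o_r-v|\le2\varepsilon$, and $c_r\le0.3N$ if $|o_r-v|>8\varepsilon$. A table turns $c_r$ into a weight $\nu_r\in[0,1]$ that equals $1$ in the first case and $0$ in the second. Output $\sum_r\nu_ro_r/\sum_r\nu_r$. The denominator lies in $[3N/4,N]$, so a table computes its reciprocal. ∎

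## Appendix B. Derivation of the Approximation Rates

We prove Theorem 1. It suffices to take $\varepsilon=2^{-w}$ with $w$ large and to achieve error $O_F(\varepsilon)$. A string is *short* if it has $O_F(\log w)$ bits. A node remembers a short string by sending it to itself.

Our protocols have $n'=O(n)$ sources with range $2^{O(w)}$, and $N=100R^2n'$ nodes. Outputs are clipped to an interval containing the range of $F$. If $\lambda N\le k'w+O_F(\log w)$ with $k'\ge1$, then Theorem 3 and Lemma 1, with $\kappa=O(R^2d)$, give
$$L=O(R^5d^2),\qquad E=O(R^3d),\qquad k=O(R^2k').\tag{6}$$

### B.1 Evaluating polynomials

**Lemma 3.** *Fix a family of polynomials in $x$, indexed by short strings, of degree at most $m'\ge1$ and with coefficients $O_F(\varepsilon^{-2})$. After the first round, every nonfaulty node can choose $S$ members and learn their values at $x$ within $\varepsilon^2$ two rounds later. This uses $n$ sources and $\lambda N=O(Sm'w)+O_F(\log w)$.*

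*Proof.* Source $j$ holds $Mx_j$, where $M=2^{5w}$. For a member $Q$, round its coefficients to multiples of $1/M$ to obtain $\widetilde Q$. If the integer vector $a$ is a rounding of $Mx$, then $\widetilde Q(a/M)=Q(x)+O_F(\varepsilon^3)$. Also, $A(a)=M^{m'+1}\widetilde Q(a/M)$ is an integer of absolute value at most $2^{13m'w}$.

Put $P=2^{\lceil30m'w/N\rceil}$. Bertrand's postulate gives distinct primes $P_1,\dots,P_N\in[P,2^NP]$. In every round, each source sends node $q$ its rounded value modulo $3$ and modulo $P_q$.

Let $a$ be the rounding last seen by node $r$. This node broadcasts $a\bmod3$ and the names of its queries. Node $q$ simultaneously receives the residues of a rounding $a'$. Since $a-a'\in\{-1,0,1\}^n$, it can determine $a-a'$ and hence $a\bmod P_q$. It replies with $A(a)\bmod P_q$ for each query.

At least $0.99N$ replies are correct. Two integers in the stated range that each match $0.99N$ replies are congruent modulo a product of at least $N/2$ of the primes. This product exceeds $2^{13m'w+1}$, so the integers are equal. Node $r$ therefore recovers $A(a)$. ∎

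For a comparison target, it now suffices that $3N/4$ nonfaulty nodes each *orient* every pair of features, so that $i\to j$ implies $f_i(x)\le f_j(x)+\varepsilon$. Indeed, every tournament has a directed Hamiltonian path $\pi$. Adding $i\varepsilon$ to coordinate $\pi(i)$, for each $i$, moves $f(x)$ into the cone of $\pi$. Both $\Psi$ and $\Psi_\pi$ are Lipschitz on bounded sets, so
$$\Psi_\pi(f(x))=F(x)+O_F(\varepsilon).$$
One query of degree at most $m^2$ then gives the output.

### B.2 Linear comparisons: proof of Theorem 1(1)

Let $\ell$ range over the differences $f_i-f_j$, multiplied by a common positive integer so that their coefficients are integers. Put $Z=2^{\lceil w/(n-1)\rceil}$.

*Signs from windows.* For $0\le q<n$, a *$q$-th window* is a vector that approximates $Z^{q-1}x$ modulo $1$ within $2/Z^2$ in each coordinate. For large $w$, it determines $Z^{q-1}\ell(x)$ modulo $1$ within $1/(16Z)$. Represent this estimate in $[-1/2,1/2)$. Its *report* is $0$ if its absolute value is at most $1/(8Z)$, and is its sign otherwise.

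Suppose $|Z^{q-1}\ell(x)|\le1/4$, which holds for $q=0$. Then a nonzero report is the sign of $\ell(x)$, while a zero report implies $|Z^q\ell(x)|\le3/16$. By induction, the first nonzero report gives the sign. If all reports vanish, then $|\ell(x)|\le Z^{1-n}\le\varepsilon$. So one correct list of reports for each $q$ orients all pairs.

*Reading the windows.* For $0\le a\le Z^{n+1}$, put
$$\mathbf v(a)_q=\big\lfloor Z^2\operatorname{frac}(Z^{q-1}a/Z^{n+1})\big\rfloor .$$
Join consecutive vectors one coordinate at a time, so that the edge $[i,i+1]$ has direction $i\bmod n$. Apply Theorem 2(b) to $n$ copies of this path, with $u_j=nZ^{n+1}x_j$. Here $b=Z^2$ and $V=O_n(2^{4w})$. Below, $\theta_s$ and $\omega$ refer to this application.

We use $3n$ of its $4n$ nodes as *readers*. For each $q$, one reader has the constant address $q$. For each coordinate $j$ and parity $e\in\{0,1\}$, one reader has an address given by a table of $u_j$. This address equals $i\bmod n$ on $[i-\frac14,i+\frac54]$ whenever $i\equiv e\pmod2$, and is linear in the gaps.

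Call a reader *valid* if it satisfies the hypothesis of Theorem 2(b). Choose $K$ so that the error is below $1/4$, and apply a table that maps $[a-\frac14,a+\frac14]$ to $a$ for each integer $a$ in range. A valid reader with address $q$ now holds an exact integer. Its digits, divided by $Z^2$, form a $q$-th window.

*Finding valid readers.* Make each reader a source. It broadcasts, for every $q$ and $\ell$, the report it would give if its address were $q$. Add $n$ sources that hold $u_j/\omega$ and broadcast their roundings modulo the integer $2n/\omega$. All these messages are short. Each nonfaulty node thus knows, modulo $2n$, estimates $\tilde u_j$ with $|\tilde u_j-u_j|<\omega$. It also knows $\tilde\alpha_j=\operatorname{dist}(\tilde u_j,2\mathbb Z)$.

Fix $q$, and let $A_q$ be the set of $j$ for which $\tilde u_j$ is within $\omega$ of an edge of direction $q$. This set contains every $j$ with $i_j=q$. For $j\in A_q$, the reader of $j$ with the parity of that edge has address $q$, since $2\omega<1/4$. Including the constant reader, the node knows $|A_q|+1$ readers with address $q$.

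It discards reader $s$ if $|\tilde\alpha_j-\theta_s|\le2\omega$ for some $j\in A_q$. Each $j$ discards at most one reader, so one survives. Every survivor is valid.

All nonfaulty nodes can therefore orient the features after one round, and Lemma 3 finishes in two more. Thus $n'=5n$, $R=3$ and $k'=O(m^2)$. Preparing the sources adds length $O(1)$ and size $O_F(2^{O(w)})$, so (6) gives the claim. ∎

### B.3 Polynomial comparisons: proof of Theorem 1(2)

**Proof sketch.** Each node maintains a prediction of all feature differences, accurate in relative terms outside a small exceptional set. Sums of squares locate the errors in a random sample. Because the input has only $n$ coordinates, agreement on the samples forces agreement almost everywhere, and the exceptional sets shrink geometrically.

Fix an integer $\rho>4/\delta$. List the polynomials $(f_i-f_j)/\varepsilon$ as $p_1,\dots,p_{H^2}$, and put $\xi_i(x)=\operatorname{arsinh}p_i(x)$. Since $\sinh(1/2)<1$, a node that knows every $\xi_i(x)$ within $1/2$ can orient all pairs. For $0\le j\le\rho$, define
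$$\nu=\lceil H^{2/\rho}\rceil,\qquad\pi_j=\nu^{j-\rho},\qquad\sigma_j=(42H)^{j-\rho},$$
$$D_j(x,x')=\{i:|\xi_i(x)-\xi_i(x')|>\sigma_j\}.$$
Let $\mathcal D$ be the family of all these sets, over all $j$ and all $x,x'\in[0,1]^n$.

*Counting the sets.* Write $p=p_i(x)$ and $p'=p_i(x')$. Then
$$\cosh(\xi_i(x)-\xi_i(x'))=\sqrt{(1+p^2)(1+p'^2)}-pp'.$$
So membership of $i$ in $D_j(x,x')$ is determined by the signs of two polynomials of degree at most $4m$ in $(x,x')$. Any $a$ polynomials of degree at most $e$ in $v$ real variables have at most $(50ae)^v$ sign patterns [23]. Hence $|\mathcal D|\le e^{gn}$ for an integer $g\ge3$ with $g=O(\log(2\rho mH))$, independently of $\varepsilon$.

*Choosing the samples.* There are sets $S_{j,r}\subseteq[H^2]$, for $1\le j\le\rho$ and each node $r$, such that $S_{\rho,r}=[H^2]$ and, for all $j$ and all $D\in\mathcal D$:

- **(a)** if $|D|\le g/\pi_{j-1}$, then $\sum_r|D\cap S_{j,r}|\le3N\nu g$;
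- **(b)** if $|D|>g/\pi_j$, then $D$ meets more than $N/2$ of the sets $S_{j,r}$.

To see this, include each index in $S_{j,r}$ independently with probability $\pi_j$. For fixed $j$ and $D$, the Chernoff bound shows that (a) fails with probability at most $e^{-N\nu g}$. Property (b) fails with probability at most $2^Ne^{-gN/2}\le e^{-gN/4}$. A union bound applies, because $N\ge100\rho n$.

Put $s=1200\nu g$. We also fix a family $\mathcal G$ of $O(s^2\log2H)$ subsets of $[H^2]$ with the following property: if $|B|\le s$ and $i\notin B$, then some member contains $i$ and misses $B$. Such a family exists by a union bound. A random set of density $1/(s+1)$ serves a given pair $(B,i)$ with probability at least $1/(3(s+1))$, and there are at most $(H^2+1)^{s+1}$ pairs.

*The invariant.* After stage $j$, each nonfaulty node $r$ holds a vector $h^r$ of multiples of $\sigma_0$, of size $O_F(w)$. Such a vector is short. There is a set $D^r\in\mathcal D$ with
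$$|D^r|\le g/\pi_j,\qquad|h_i^r-\xi_i(x)|\le2\sigma_j\quad(i\notin D^r).$$
For $j=0$, round $\xi(0)$ and take $D^r=D_0(x,0)$. This works because $H^2\le1/\pi_0$. Stage $j\ge1$ has three steps. Write $\sigma=\sigma_{j-1}$.

*Step 1: take medians.* The nodes broadcast their vectors, and each takes the coordinatewise lower median $h$ of the vectors it receives. Let $B$ be the set of indices that lie in $D^r$ for at least $N/4$ nonfaulty nodes $r$. For $i\notin B$, fewer than half of the received values are inaccurate, so $|h_i-\xi_i(x)|\le2\sigma$ at every nonfaulty node. By (a),
$$\sum_r|B\cap S_{j,r}|\le\frac4N\cdot N\cdot3N\nu g=12N\nu g.$$
Hence at least $0.98N$ nodes are nonfaulty and satisfy $|B\cap S_{j,r}|\le s$. Call them *successful*.

*Step 2: correct the sample.* Each node forms the polynomials $e_i=(p_i-\sinh h_i)/\cosh h_i$. With $t=|\xi_i(x)-h_i|$, the mean value theorem and the monotonicity of $\sinh$ give
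$$|e_i(x)|\ge\min(t,1)/3,\qquad\text{and}\qquad|e_i(x)|\le3t\ \text{ if }t\le1.\tag{7}$$
Using Lemma 3, node $r$ queries $\sum_{i\in A\cap S_{j,r}}e_i^2$ for every $A\in\mathcal G$. It *accepts* $A$ if the answer is at most $37H^2\sigma^2$.

We may assume $\varepsilon\le\sigma_0$. By (7), every $A$ that misses $B\cap S_{j,r}$ is accepted. If $A$ is accepted and $i\in A\cap S_{j,r}$, then $|e_i(x)|\le7H\sigma\le1/6$. By (7) again,
$$|\xi_i(x)-h_i|\le21H\sigma=\sigma_j/2.$$
At a successful node, the indices of $S_{j,r}$ in no accepted set all belong to $B$, so there are at most $s$ of them. The node queries these $p_i$ directly and rounds their inverse hyperbolic sines to multiples of $\sigma_0$. (Any node with more than $s$ remaining indices queries only the first $s$.) Every successful node now knows $\xi_i(x)$ within $\sigma_j/2$ for all $i\in S_{j,r}$.

*Step 3: update the prediction.* The nodes broadcast these lists. Each nonfaulty node $r$ chooses a point $x'\in[0,1]^n$ for which at least $0.98N$ of its received lists are accurate within $\sigma_j/2$. Such a point exists, since $x$ is one. The set $D_j(x,x')$ then misses at least $0.96N$ of the samples, so it has size at most $g/\pi_j$ by (b). Taking $h^r$ to be $\xi(x')$, rounded to multiples of $\sigma_0$, restores the invariant.

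In stage $\rho$, each sample contains every index and $\sigma_\rho=1$. The successful nodes can therefore orient all pairs and query the output. The protocol has $R=6\rho+2$ rounds, and
$$k'=O(m^2s^2\log2H)=O_{\rho,m}\big(H^{4/\rho}\log^3(2H)\big)=O_{\delta,m}(H^\delta).$$
Now apply (6). ∎

### B.4 Smooth targets: proof of Theorem 1(3)

Decrease $s$ by a factor of at most two so that it is a power of two, and take $w$ divisible by $s$. Source $j$ holds $2^wx_j$. For a rounding $a$, put $y=2^{-w}a$. For $0\le i\le\log_2s$, let $y^{[i]}$ be $y$ truncated to $2^iw/s$ binary places. For $i\ge1$, put $\delta_i=y^{[i]}-y^{[i-1]}$.

Give each coordinate of $\delta_i$ the *weight* $2^{i-1}$. A monomial of total weight $\nu$ in these coordinates is at most $2^{-\nu w/s}$, and it is an integer multiple of $2^{-2\nu w/s}$.

The Taylor polynomial of $F$ of degree $s-1$ at $y^{[0]}$ approximates $F(y)$ within $O_F(2^{-w})$. Substitute $y-y^{[0]}=\sum_i\delta_i$ and expand. Discard the monomials of weight at least $s$, and round the remaining coefficients to multiples of $2^{-w}$. Each operation changes the value by $O_F(2^{-w})$. The result has the form
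$$2^{-3w}A(a)=F(x)+O_F(2^{-w}),$$
where $A(a)$ is an integer of size $O_F(2^{3w})$. Moreover, $A(a)$ is a polynomial in the integer vectors $2^{2^iw/s}\delta_i$, with integer coefficients determined by $y^{[0]}$.

Run the protocol from the proof of Lemma 3, with the primes chosen for $m'=1$ and with one change. For its rounded value and both neighbouring values in range, each source also sends node $q$ its coordinate of $y^{[0]}$ and its coordinates of the vectors $2^{2^iw/s}\delta_i$ modulo $P_q$. Node $q$ can then compute $A(a)\bmod P_q$ for the rounding $a$ of any nonfaulty node. So every nonfaulty node recovers its value $A(a)$.

Here $R=3$, $N=900n$, and
$$\lambda=O\Big(\frac ws+\frac wN\log2s\Big)+O_F(1).$$
Thus $k'=O(n/s+\log2s)$, and (6) gives the claim. For $F\in C^\infty$, take $s=n$. ∎
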